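# Community Size and the Satisfiability Threshold in Random Industrial SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of random industrial SAT of Barak-Pelleg, Berend and Saunders, $n$ variables are divided into $B$ communities of size $h$. Those authors proved that, if a fixed positive proportion of the clauses lie within single communities, then the satisfiability threshold vanishes for $h=o(\ln n)$.

Under the same assumption, for clause lengths at least $2$, we show that it vanishes exactly when $h=o(n^{1/\kappa})$. Here $\kappa=(k-2)2^k+2$, and $k$ is the least length of a single-community clause. We find the limiting satisfiability probability throughout this range.

If moreover all clauses have length $k\ge3$ and $B\to\infty$, we settle the remaining community sizes as well. For $h=\omega(n^{1/\kappa})$, the threshold equals that of ordinary random $k$-SAT, for every mixture of clause types. For $h\sim\theta n^{1/\kappa}$, the satisfiability probability has an explicit limit in $(0,1)$ at each positive density below that threshold, and tends to $0$ above it.

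## 1 Introduction

Boolean satisfiability asks whether a conjunction of clauses, each a disjunction of literals, is true under some assignment. The instance is called SAT or UNSAT accordingly. In random $k$-SAT one draws $m$ clauses uniformly and independently, each on $k$ distinct variables out of $n$. Its behaviour is governed by the *density* $\alpha=m/n$.

There is a *satisfiability threshold* $r_k$. With probability tending to $1$ (w.h.p.), the instance is SAT for fixed $\alpha<r_k$ and UNSAT for fixed $\alpha>r_k$. One has $r_2=1$; see [6]. The existence of $r_k$ was proved for large $k$ by Ding, Sly and Sun [7], and for all $k\ge3$ by Carenini [5]. Achlioptas and Vorobyev [1] have since determined its value; for instance, $r_3=4.2667\ldots$.

In instances coming from applications, the variables often form communities, within which most clauses lie. Giráldez-Cru and Levy [8] proposed a random model with this feature. Barak-Pelleg, Berend and Saunders [3] generalized it and studied its threshold. When single-community clauses of length $k$ have positive weight, their Theorem 3.2 gives the following.

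- For bounded community size $h$, the instance is UNSAT w.h.p. once $m=\omega(n^{1-1/2^k})$. This order is optimal if there are no other clause types.
- For $h=o(\ln n)$ the threshold *vanishes*: some $m=o(n)$ makes the instance UNSAT w.h.p.
- For $h=O(\ln n)$ and no other clause types, the threshold is strictly below the classical one.

We show that, for clause lengths at least $2$, the true boundary for vanishing is a power of $n$. For $3$-SAT it is $n^{1/10}$. Beyond this boundary, if all clauses have length $k\ge3$ and there are sufficiently many communities, the threshold is exactly $r_k$.

Several earlier works are close to ours. Scott and Sorkin [14] showed that, below the pure literal threshold, the rare unsatisfiable random $k$-SAT instances are explained by small subformulas. Their estimates bear directly on independent communities at such densities. We need densities up to $r_k$, and communities that interact.

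We compare models by the interpolation method of Bayati, Gamarnik and Tetali [4]. It was used to compare spatially coupled and uncoupled formulas in [9], and polarised and ordinary formulas in [16]. In our setting it shows only that few clauses need be violated. For ordinary $k$-SAT, the step from few violations to none was made by OpenAI [12] and Panchenko [13], using Carenini's replacement of short clauses by long ones [5]. We borrow that replacement, and the idea of removing violations one at a time. Since there may be polynomially many communities, we need a failure probability smaller than any power of $n$, once small obstructions are excluded. We obtain it by constructing many disjoint ways of repairing a violated clause.

Section 2 describes the model, Section 3 states the results, and Section 4 proves them. Section 5 lists the cases left open. The repair argument is in Appendix A.

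## 2 The Model of Random Industrial SAT

We use the notation of [3]. The $n=Bh$ variables are split into $B$ communities of size $h$, where $B$ and $h$ may depend on $n$.

A *type* is a non-increasing tuple $\mathbf K=(k_1,\dots,k_\ell)$ of positive integers, and its *length* is $k_1+\dots+k_\ell$. To draw a clause from the measure $P_{\mathbf K}$, choose $\ell$ distinct communities, then $k_j$ distinct variables from the $j$-th of them, and then the signs, all uniformly. It is understood that $\ell\le B$ and $k_j\le h$. Types with $\ell=1$ are *single-community* types.

Fix a finite mixture $P=\sum p_{\mathbf K}P_{\mathbf K}$ of types **of length at least $2$**. An instance in $F(n,m,B,P)$ consists of $m=\alpha n$ independent clauses drawn from $P$. The density $\alpha$ may depend on $n$.

If $P$ has a single-community type, let $(k)$ be the shortest one and $p>0$ its weight. We call $P$ *$k$-uniform* if all its types have length $k$. In that case $p$ again denotes the weight of $(k)$, which may be $0$. Put
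$$\kappa=(k-2)2^k+2 .$$

A *tiling* is an unsatisfiable set of $2^k$ clauses of length $k$ within one community. Equivalently, the subcubes excluded by these clauses partition the set of assignments. Let $N_k(h)$ be the number of tilings in a given community, and put
$$\Lambda=B\,N_k(h)\left(\frac{pm}{2^kB\binom hk}\right)^{2^k}.$$
For $p>0$, Lemma 4.2(c) below gives
$$\Lambda=\Theta\!\left(\alpha^{2^k}\frac n{h^\kappa}\right),\qquad\text{and}\qquad \Lambda\sim\left(\frac{k!\,p\alpha}{2^k}\right)^{2^k}\frac n{h^\kappa}\quad\text{if }h\to\infty. \tag{1}$$

**Example 2.1.** The clauses $x\lor y$, $x\lor\bar y$, $\bar x\lor z$, $\bar x\lor\bar z$ form a tiling with $k=2$. The $3$-SAT model of [8] is $P=pP_{(3)}+(1-p)P_{(1,1,1)}$. For it, $\Lambda\sim(3p\alpha/4)^8\,n/h^{10}$ as $h\to\infty$.

## 3 The Main Results

Throughout, $\mathcal I$ is a random instance in $F(n,m,B,P)$. The first result allows clauses of different lengths.

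**Theorem 3.1.** *Suppose that $P$ has a single-community type. If $m=o(n)$ or $h=o(n^{1/\kappa})$, then*
$$\Pr(\mathcal I\text{ is SAT})=e^{-\Lambda}+o(1).$$
*In particular, the threshold vanishes if and only if $h=o(n^{1/\kappa})$. The transition then occurs at $m=\Theta\big(n^{1-1/2^k}h^{\kappa/2^k}\big)$.*

For $k$-uniform mixtures with $k\ge3$, the same formula holds up to the classical threshold.

**Theorem 3.2.** *Let $P$ be $k$-uniform, with $k\ge3$ and $p>0$, and let $h=h(n)$ be arbitrary.*

*(a) If $\limsup\alpha<r_k$, then $\Pr(\mathcal I\text{ is SAT})=e^{-\Lambda}+o(1)$.*

*(b) If $\liminf\alpha>r_k$, and either $pB\ge\binom k2$ or $p=1$, then $\mathcal I$ is UNSAT w.h.p.*

Table 1 displays the consequences at fixed density.

| $h$ | $0<\alpha<r_k$ | $\alpha>r_k$ |
|---|---|---|
| $o(n^{1/\kappa})$ | $0$ | $0$ |
| $\sim\theta n^{1/\kappa}$ | $\exp\big(-(k!\,p\alpha/2^k)^{2^k}\theta^{-\kappa}\big)$ | $0$ |
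| $\omega(n^{1/\kappa})$ | $1$ | $0$ |

*Table 1: Limiting satisfiability probability for $k$-uniform $P$, with $k\ge3$ and $pB\ge\binom k2$.*

**Remark 3.3.** (a) For $P=P_{(2)}$ and $h=o(\sqrt n)$, Theorem 3.6(a) of [3] shows that the threshold is less than $1$. Here $\kappa=2$, so by Theorem 3.1 it is $0$.

(b) For fixed $B$ and $k\ge3$, Theorem 3.2(a) shows that a drop of the threshold below $r_k$ in the model of [8] can only be a finite-size effect.

We also treat mixtures without a single-community type.

**Theorem 3.4.** *Let $P$ be $k$-uniform, with $k\ge3$ and $p=0$.*

*(a) If $h\ge n^\nu$ for a fixed $\nu>0$ and $\limsup\alpha<r_k$, then $\mathcal I$ is SAT w.h.p.*

*(b) If $h\to\infty$, $B\to\infty$ and $\liminf\alpha>r_k$, then $\mathcal I$ is UNSAT w.h.p.*

The proofs use two further statements. For a finite measure $\mu$ on clauses, let $\Phi(\mu)$ be the Poisson process of clauses with intensity $\mu$. Repeated clauses count separately. Let $V(G)$ be the least number of clauses of a formula $G$ violated by an assignment. Let $U_j$ be the law of a disjunction of $j$ independent uniform literals.

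The first statement is quoted. Apart from the existence of $r_k$, we use it only for parts (b) above.

**Theorem 3.5** ([13, Theorem 1.1]). *For $k\ge3$ and fixed $\alpha>r_k$, there is an $\varepsilon>0$ such that $V(\Phi(\alpha nU_k))\ge\varepsilon n$ w.h.p.*

The threshold in [13] is defined for $U_k$. It equals $r_k$, since the expected number of clauses with a repeated variable is bounded.

A *core* is a minimal unsatisfiable subformula. A formula is *small* if it has at most $\ln^2n$ clauses. We divide the variables into *cells* of size $H$ in one of two ways:

- the cells are the communities, and $H=h$; or
- there is a single cell, and $H=n$. This option is allowed when $p=0$.

Let $Q_j$ be the uniform measure on clauses of length $j$ contained in a cell.

**Proposition 3.6.** *Let $P$ be $k$-uniform with $k\ge3$, and let $\alpha=O(1)$ and $h\ge n^\nu$ for a fixed $\nu>0$. For all fixed $\gamma,\delta\in(0,1)$ and $A>0$,*
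$$\Pr\big(\Phi(\alpha nP)\text{ is UNSAT and has no small core}\big)\le\Pr\big(V(\Phi(\alpha nP+\delta nQ_k))>H^{1-\gamma}\big)+O(n^{-A}).$$

The proof is given in Appendix A.

## 4 Proofs

It suffices to prove the theorems for $\Phi=\Phi(\alpha nP)$ in place of $\mathcal I$. Indeed, $\Lambda\to0$ when $m=O(\sqrt n)$, so by monotonicity we may assume $m\ge\sqrt n$. Then $\mathcal I$ can be coupled to lie w.h.p. between the two formulas $\Phi((m\pm m^{2/3})P)$, and this change of $m$ multiplies $\Lambda$ by $1+o(1)$.

We pass to subsequences freely. The letter $C$ denotes constants, and $(x)_j$ is the falling factorial. For the inequalities of Harris and Janson, and the bounded differences inequality, see [10].

### 4.1 Small cores

Consider a formula with $v$ variables and $c$ clauses, of lengths $j_1,\dots,j_c$, whose variable–clause incidence graph is connected. Its *rank* is the cycle rank of this graph:
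$$s=\sum_i j_i-c-v+1.$$

Link two variables if they share both a clause and a community, and call the resulting connected classes *groups*. The formula is *tree-like* if its group–clause incidence graph is a tree.

**Lemma 4.1.** *Let $P$ be a mixture of types of length at most $J$, whose weights may depend on $n$. The expected number of connected subformulas of $\Phi$ with $c$ clauses and rank $s$ is at most*
$$n(C\alpha)^c(c^2/h)^s,\qquad C=C(J).$$
*For those that are not tree-like, the factor $n$ may be replaced by $h$.*

**Proof.** The *shape* of a formula records the types of its clauses, the signs, and which positions hold the same variable. It can be encoded by a spanning tree of the incidence graph and $s\le Jc$ further edges, with labels from a bounded set. Hence there are at most $C^cc^{2s}$ shapes up to isomorphism.

A shape with $b$ groups and $v$ variables has at most $B^bh^v$ realizations. A given clause of length $j$ meeting $\ell$ communities has intensity at most $C\alpha B^{1-\ell}h^{1-j}$. Thus the shape contributes at most
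$$(C\alpha)^cB^{\,b+c-\sum\ell_i}\,h^{1-s}.$$
The group–clause graph is connected, with $b+c$ vertices and $\sum\ell_i$ edges. So the exponent of $B$ is $1$ for tree-like formulas and at most $0$ otherwise. ∎

We use Tarsi's lemma [2]: a core has fewer variables than clauses. Note also that a core is connected, and that each of its variables occurs with both signs. The asymptotic count in part (c) below is due to Tarannikov [15]; we include a proof.

**Lemma 4.2.** *(a) A core has rank $s\ge2+\sum_i(j_i-2)$.*

*(b) If $P$ has no single-community type, then $\Phi$ has no tree-like core. Otherwise, a tree-like core of $\Phi$ contains at least $2^k$ single-community clauses, and so has rank at least $\kappa$. It is a tiling or has more than $2^k$ clauses.*

*(c) $N_k(h)\ge1$ for $h\ge k$, and $N_k(h)\sim h^{2^k-1}$ as $h\to\infty$.*

**Proof.** (a) This is Tarsi's inequality $v\le c-1$.

(b) A single-community clause excludes at most a $2^{-k}$ fraction of the assignments. This settles the case where all clauses of the core are single-community.

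Otherwise, delete the single-community clauses from the group–clause tree. The remaining tree has at least two leaves, and its leaves are groups. Such a group meets exactly one multi-community clause. Let $l$ be a literal of that clause in the group.

The clauses avoiding the group are satisfiable, by minimality. Hence the single-community clauses in the group must exclude every assignment making $l$ true. This is impossible if there are none, and in general requires at least $2^{k-1}$ of them. Two leaves give the claim.

(c) The $2^k$ clauses on $k$ given variables form a tiling. For the asymptotics, we claim that a partition of a cube into $c$ subcubes, involving exactly $c-1$ variables, comes from a decision tree with distinct variables at its internal nodes.

The case $c=1$ is trivial. For $c>1$, view the partition as a core, and take a variable $x$ with the fewest occurrences. Fixing $x$ to either value gives another partition. Every other variable survives in it, since otherwise that variable would have fewer occurrences than $x$. By Tarsi's lemma at least $c-1$ clauses survive, so $x$ occurs once with each sign. All subcubes not involving $x$ are invariant under flipping $x$, so the two involving $x$ are mirror images. Merge them and apply induction.

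Thus the tilings with $2^k-1$ variables correspond to labellings of the internal nodes of the complete binary tree of depth $k$ by distinct variables. The correspondence is bijective: the root is the only variable in all clauses, and so on recursively. There are therefore $(h)_{2^k-1}$ such tilings. All others have fewer variables, and number $O(h^{2^k-2})$. ∎

Suppose that all lengths lie in $[3,J]$, that $\alpha=O(1)$, and that $h\ge n^\nu$. Then a core has $c\le s\le Jc$. By Lemma 4.1, for fixed $s_0$,
$$\mathbb E\,\#\{\text{small cores of rank}\ge s_0\}\le n\sum_{s_0\le s\le J\ln^2n}s\left(\frac{Cs^2}h\right)^s=O(nh^{-s_0}). \tag{2}$$
In the same way,
$$\mathbb E\,\#\{\text{small cores that are not tree-like}\}=O(1/h). \tag{3}$$

**Lemma 4.3.** *If $p>0$, $\Lambda=O(1)$, $\alpha=O(1)$ and $\alpha/h\to0$, then $\Phi$ contains no tiling with probability $e^{-\Lambda}+o(1)$.*

**Proof.** The clauses of type $(k)$ are present independently, each with intensity $O(\alpha h^{1-k})=o(1)$. Hence the expected number of distinct tilings present is $(1+o(1))\Lambda$.

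Consider two distinct tilings sharing a clause. The incidence graph of their union is connected, has no leaf, and strictly contains that of the first tiling. So the union has rank at least $\kappa+1$, and it has more than $2^k$ clauses. By Lemma 4.1 and (1), the expected number of such pairs is $O(\Lambda\alpha/h)=o(1)$. The inequalities of Harris and Janson now give matching lower and upper bounds. ∎

**Proof of Theorem 3.1.** Suppose first that $\Lambda=O(1)$. Under either hypothesis $\alpha\to0$, by (1). In view of Lemma 4.3, we need only show that w.h.p. every core is a tiling.

Let $J$ be the largest clause length. The exploration of a connected component of $\Phi$ is dominated by a branching process in which each variable produces $\mathrm{Po}(J\alpha)$ clauses and each clause produces $J-1$ variables. Since $\alpha\to0$, w.h.p. all components are small.

By Lemmas 4.1 and 4.2, the expected number of small cores other than tilings is at most
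$$h\sum_{1\le c\le\ln^2n}\ \sum_{2\le s\le Jc}(C\alpha)^c\Big(\frac{c^2}h\Big)^s+n\sum_{2^k<c\le\ln^2n}\ \sum_{\kappa\le s\le Jc}(C\alpha)^c\Big(\frac{c^2}h\Big)^s. \tag{4}$$

If $h\ge\ln^5n$, each inner sum is at most twice its first term. Then (4) is $O(\alpha/h)+O(\alpha\Lambda)=o(1)$.

If $h<\ln^5n$, then (1) gives $\alpha\le n^{-1/2^{k+1}}$ for large $n$. Use $c^{2s}\le(\ln n)^{4Jc}$, and put $\alpha'=\alpha(\ln n)^{4J}$. Then (4) is
$$O(\alpha')+O\big(nh^{-\kappa}(\alpha')^{2^k+1}\big)\le\alpha\,(\ln n)^{O(1)}=o(1).$$

Finally, suppose that $\Lambda\to\infty$. For any fixed $\lambda$, decrease $\alpha$ until $\Lambda=\lambda$. Monotonicity gives $\limsup\Pr(\Phi\text{ is SAT})\le e^{-\lambda}$, so the probability tends to $0$. The remaining assertions follow from (1). ∎

### 4.2 Comparison of models

For a partial assignment $\zeta$, let $\mu[\zeta]$ be the $\mu$-mass of the clauses all of whose literals are made false by $\zeta$. We allow the empty clause, which is always violated. The next lemma is the interpolation argument of [4].

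**Lemma 4.4.** *If $\mu_0[\zeta]\le\mu_1[\zeta]$ for every $\zeta$, then $V(\Phi(\mu_0))$ is stochastically dominated by $V(\Phi(\mu_1))$.*

**Proof.** Let $G_t=\Phi((1-t)\mu_0+t\mu_1)$, and let $\zeta_t$ consist of the values common to all optimal assignments of $G_t$. A new clause raises $V$, by one, exactly when $\zeta_t$ makes all its literals false. Hence, for each integer $r$,
$$\frac d{dt}\Pr(V(G_t)\le r)=-\mathbb E\Big[\mathbf 1_{\{V(G_t)=r\}}\big(\mu_1[\zeta_t]-\mu_0[\zeta_t]\big)\Big]\le0.\qquad∎$$

**Lemma 4.5.** *Let $P$ be $k$-uniform, $k\ge3$, and $h\to\infty$. The following hold uniformly in $\zeta$.*

*(a) For each $\varepsilon>0$ there is a $C=C(k,\varepsilon)$, independent of the weights, such that*
$$P[\zeta]\le(1+\varepsilon)P_{(k)}[\zeta]+\frac Ch\,U_2[\zeta].$$

*(b) If $B\to\infty$, or $pB\ge\binom k2$, or $p=1$, then $U_k[\zeta]\le P[\zeta]+o(1)$.*

**Proof.** Let $\zeta$ assign $f_i=hx_i$ variables of community $i$, and put $M_j=B^{-1}\sum_ix_i^j$. Then
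$$2^jU_j[\zeta]=M_1^j,\qquad 2^kP_{\mathbf K}[\zeta]=\mathbb E\prod_{j=1}^\ell\frac{(f_{i_j})_{k_j}}{(h)_{k_j}},$$
where $i_1,\dots,i_\ell$ are uniformly random distinct indices. We use
$$\Big(\frac{(f-k)_+}h\Big)^a\le\frac{(f)_a}{(h)_a}\le\Big(\frac fh\Big)^a\quad(a\le k),\qquad\quad\prod_jx_{i_j}^{k_j}\le\sum_j\frac{k_j}k\,x_{i_j}^k. \tag{5}$$

(a) It suffices to treat one type with $\ell\ge2$. Put $g_i=(f_i)_k/(h)_k$. By (5), $x_i^k\le(1+\varepsilon/2)g_i+C_1h^{-k}$ for some $C_1=C_1(k,\varepsilon)$. Choose $D>k$ with $(D-k)^k\ge2kC_1/\varepsilon$.

If some $f_{i_j}\ge D$, then $C_1h^{-k}\le\frac\varepsilon2\sum_j\frac{k_j}kg_{i_j}$. Otherwise all the $x_{i_j}$ are below $D/h$. In both cases,
$$\prod_jx_{i_j}^{k_j}\le(1+\varepsilon)\sum_j\frac{k_j}k\,g_{i_j}+\Big(\frac Dh\Big)^{k-2}x_{i_1}x_{i_2}.$$
Take expectations, and note that $\mathbb E\,g_{i_j}=2^kP_{(k)}[\zeta]$ and $\mathbb E\,x_{i_1}x_{i_2}\le M_1^2$.

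(b) Put $\xi_{\mathbf K}=\mathbb E\prod_jx_{i_j}^{k_j}$. By (5), $2^kP_{\mathbf K}[\zeta]=\xi_{\mathbf K}+O(1/h)$ and $\xi_{\mathbf K}\le M_k=\xi_{(k)}$.

Now choose the $\ell$ indices independently. They fail to be distinct with some probability $q\le\binom k2/B$. Conditioned on this failure, each index is still uniform. Jensen's inequality and (5) therefore give
$$M_1^k\le\prod_jM_{k_j}\le(1-q)\xi_{\mathbf K}+qM_k.$$
This settles the case $B\to\infty$. If $pB\ge\binom k2$ and $p<1$, we may increase $q$ to $p$ on the right. Averaging over $\mathbf K\ne(k)$ with weights $p_{\mathbf K}/(1-p)$ then gives $M_1^k\le\sum_{\mathbf K}p_{\mathbf K}\xi_{\mathbf K}$. If $p=1$, use $M_1^k\le M_k$. ∎

**Proof of Theorems 3.2(b) and 3.4(b).** For $p>0$ and bounded $h$, apply Theorem 3.1. So let $h\to\infty$. By monotonicity we may take $\alpha>r_k$ fixed.

By Lemma 4.5(b), Lemma 4.4 applies with $\mu_0=\alpha nU_k$, and with $\mu_1$ equal to $\alpha nP$ plus a mass $o(n)$ on the empty clause. By Theorem 3.5, $V(\Phi)\ge\varepsilon n-o(n)>0$ w.h.p. ∎

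### 4.3 Satisfiability below the classical threshold

Let $H\ge n^\nu$, and fix $J\ge3$ and $\gamma\in(0,1)$. Put
$$L=H^{\gamma/2},\qquad\eta=L^{-1/(4J)}.$$
A *batch* is a copy of $\Phi(L(n/H)Q_J)$, so it has on average $L$ clauses in each cell.

A formula *kills* a set $T$ of assignments if no element of $T$ satisfies it. For $T\ne\emptyset$, let $x(T)$ be the maximum over cells of the fraction of the cell's variables that are constant on $T$. A random clause is *spread* if it kills each nonempty $T$ with probability at most $2x(T)$. The next lemma is a form of Carenini's replacement [5].

**Lemma 4.6.** *Fix $A>0$ and let $n$ be large. If a batch fails to kill $T$ with probability at least $n^{-A}$, then $j$ independent spread clauses kill $T$ with probability at most $3j\eta$.*

**Proof.** We may assume $1\le j\le1/\eta$. Define a *mini-batch* like a batch, with $L^{1/3}$ in place of $L$. If $x(T')\ge\eta$, a mini-batch kills $T'$ with probability at least
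$$1-\exp\big(-L^{1/3}(\eta/3)^J\big)\ge1-\eta.$$
If $x(T')<\eta$, a spread clause kills $T'$ with probability at most $2\eta$. So for every $T'$, replacing a spread clause by a mini-batch lowers the probability of killing $T'$ by at most $2\eta$.

Replace the $j$ clauses one at a time, conditioning on all the others. The probability in question is then at most $\pi+2j\eta$, where $\pi$ is the probability that $j$ mini-batches kill $T$.

A batch contains at least $L^{1/3}$ independent collections of $j$ mini-batches. Hence $n^{-A}\le\exp(-\pi L^{1/3})$, which gives $\pi\le\eta$. ∎

**Lemma 4.7.** *Fix $k\ge3$ and $0<\beta<r_k$. Let $G$ consist of $\mathrm{Po}(\beta h)$ uniform $k$-clauses on $h$ variables. Then:*

*(a) $\Pr(V(G)>h^{2/3})\le\exp(-\Omega(h^{1/3}))$.*

*(b) $\Pr(G\text{ is UNSAT})=O(h^{1-\kappa})$.*

*(c) For each literal $l$, $\Pr(G\land l\text{ is UNSAT})^2=O(h^{1-\kappa})$.*

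*(d) The conjunction of $G$ and $j$ independent uniform literals is UNSAT with probability $O\big((j+1)h^{-1/(16k)}\big)$.*

**Proof.** Fix $\beta'\in(\beta,r_k)$.

(a) With exactly $\lceil\beta'h\rceil$ clauses, $V$ has median $0$ for large $h$, and changing one clause changes $V$ by at most $1$. Apply the bounded differences inequality. The probability that $G$ has more clauses is $e^{-\Omega(h)}$.

(b) Take $B=1$ and $n=h$. Every core has at least $2^k$ clauses, and hence rank at least $\kappa$. By (2), a small core exists with probability $O(h^{1-\kappa})$. Now apply Proposition 3.6 with $\gamma=1/3$, $A=\kappa$ and $\beta+\delta<r_k$, and use (a) at density $\beta+\delta$.

(c) The events that $G\land l$ and $G\land\bar l$ are UNSAT are increasing and equally likely. Their intersection is the event that $G$ is UNSAT. Apply Harris's inequality and (b).

(d) Use Lemma 4.6 with $n=H=h$, $J=k$ and $\gamma=1/2$. Adding a batch to $G$ keeps the density below $\beta'$. By (b) and Markov's inequality, with probability $1-O(h^{1-\kappa})$ the solution set of $G$ is killed by a batch with conditional probability at most $1/2$. A uniform literal is spread, so the lemma applies. ∎

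Lemma 4.5(a) leads us to independent communities joined by a sparse set of $2$-clauses.

**Lemma 4.8.** *Fix $k\ge3$, $0<\beta<r_k$ and $\lambda,\nu>0$. Let $h\ge n^\nu$ and $G=\Phi(\beta nP_{(k)}+\lambda BU_2)$.*

*(a) W.h.p. $V(G)\le2Bh^{2/3}$.*

*(b) If $n=O(h^\kappa)$, then w.h.p. $V(G)\le h^{3/4}$.*

**Proof.** Let $G_i$ consist of the $k$-clauses in community $i$. By Lemma 4.7(a), w.h.p. $V(G_i)\le h^{2/3}$ for all $i$. There are w.h.p. at most $Bh^{2/3}$ other clauses, which proves (a).

For (b), form a multigraph on the communities with one edge for each $2$-clause. Each half-edge carries one literal of its clause. The edge multiplicities are independent Poisson variables with means at most $2\lambda/B$. So, for any fixed $D$, w.h.p. all degrees are at most $\ln n$ and there are at most $\ln n$ cycles of length at most $D$. Loops and double edges count as cycles.

Condition on such a multigraph. The formulas $G_i$ and the literals on the half-edges are independent, and each literal is uniform in its community.

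Call community $i$ *bad* if the conjunction of $G_i$ and all literals on its half-edges is UNSAT. By Lemma 4.7(d), communities are bad independently, each with probability at most $h^{-1/(20k)}$. There are at most $B(\ln n)^{2D}$ connected sets of $D$ vertices. Hence, for a large enough constant $D$, w.h.p. each component of the subgraph induced by the bad communities has fewer than $D$ vertices.

Call a half-edge at $i$ *blocked* if the conjunction of $G_i$ and its literal is UNSAT. Call a bad component *exceptional* if it contains a cycle, or an unsatisfiable $G_i$, or blocked half-edges at two distinct vertices.

We have $Bh^{1-\kappa}=O(1)$. By Lemma 4.7(b), the expected number of unsatisfiable $G_i$ is $O(1)$. By Lemma 4.7(c), the expected number of pairs of blocked half-edges, at distinct vertices at distance less than $D$, is $O((\ln n)^{D+2})$. So w.h.p. there are at most $(\ln n)^{D+3}$ exceptional components.

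We now choose an assignment.

- In a community that is not bad, satisfy $G_i$ and all incident edges.
- A non-exceptional bad component is a tree. Root it so that all its blocked half-edges are at the root. At the root, satisfy $G_i$. At each other vertex, satisfy $G_i$ and the edge to its parent.
- In an exceptional component, take an optimal assignment for each $G_i$.

At most $(\ln n)^{D+3}\,D\,(h^{2/3}+\ln n)\le h^{3/4}$ clauses are violated. ∎

**Proof of Theorems 3.2(a) and 3.4(a).** If $p>0$, Theorem 3.1 lets us assume $n=O(h^\kappa)$. Thus in both theorems $h\ge n^\nu$ for some fixed $\nu\in(0,1)$. For $p>0$ take $H=h$ and $\gamma=1/4$. For $p=0$ take $H=n$ and $\gamma=\nu/4$.

Choose constants $\varepsilon,\delta\in(0,1)$ and $\beta$ with $(1+\varepsilon)(\alpha+\delta)\le\beta<r_k$ for large $n$. The measure $\alpha P+\delta Q_k$ is $\alpha+\delta$ times a $k$-uniform mixture. By Lemmas 4.4 and 4.5(a), $V(\Phi(\alpha nP+\delta nQ_k))$ is stochastically dominated by $V(G)$, with $G$ as in Lemma 4.8 for some constant $\lambda$.

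In both cases, Lemma 4.8 gives $V(G)\le H^{1-\gamma}$ w.h.p. By Proposition 3.6, w.h.p. $\Phi$ is SAT or has a small core.

By (3), w.h.p. every small core is tree-like. If $p=0$, Lemma 4.2(b) shows that there is no such core, so $\Phi$ is SAT w.h.p.

If $p>0$, a tree-like core other than a tiling has rank at least $\kappa+1$, by Lemma 4.2(a) and (b). By (2), a small core of this kind occurs with probability $O(nh^{-\kappa-1})=o(1)$. Hence w.h.p. $\Phi$ is SAT exactly when it contains no tiling. Lemma 4.3 completes the proof. ∎

## 5 Conclusions

For clauses of length $k\ge3$, with a positive single-community weight and sufficiently many communities, the effect of the community structure on the threshold is decided by $n/h^\kappa$. If this ratio tends to infinity, tilings make the threshold vanish. If it tends to zero, the threshold is the classical one.

Some cases are not settled here. For bounded $B$ with $p<1$ and $pB<\binom k2$, we show only that the threshold is at least $r_k$. For $p=0$, our lower bound requires communities of polynomial size. For mixed clause lengths, we do not determine the behaviour at positive density beyond the vanishing range. Nor do we treat the critical density $\alpha=r_k$ beyond that range.

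## References

[1] D. Achlioptas and F. Vorobyev, "The random $k$-SAT threshold", arXiv:2612.21251 (2026).

[2] R. Aharoni and N. Linial, "Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas", Journal of Combinatorial Theory, Series A 43 (1986), 196–204.

[3] D. Barak-Pelleg, D. Berend and J. C. Saunders, "A model of random industrial SAT", arXiv:1908.00089.

[4] M. Bayati, D. Gamarnik and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs", Annals of Probability 41 (2013), 4080–4115.

[5] G. Carenini, "A polynomial scaling window for random $k$-SAT and a proof of the satisfiability conjecture", ECCC TR26-229 (2026).

[6] V. Chvátal and B. Reed, "Mick gets some (the odds are on his side)", Proc. 33rd FOCS (1992), 620–627.

[7] J. Ding, A. Sly and N. Sun, "Proof of the satisfiability conjecture for large $k$", Annals of Mathematics 196 (2022), 1–388.

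[8] J. Giráldez-Cru and J. Levy, "A modularity-based random SAT instances generator", Proc. 24th IJCAI (2015), 1952–1958.

[9] S. H. Hassani, N. Macris and R. Urbanke, "Threshold saturation in spatially coupled constraint satisfaction problems", arXiv:1112.6320.

[10] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley (2000).

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[12] OpenAI, "Computing the random 3-SAT threshold", preprint, github.com/openai/math (2026).

[13] D. Panchenko, "The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula", arXiv:2611.35973 (2026).

[14] A. D. Scott and G. B. Sorkin, "Structure of random $r$-SAT below the pure literal threshold", arXiv:1008.1260.

[15] Yu. V. Tarannikov, asymptotic count of subcube partitions of fixed codimension, as reported in "On some problems of subcube partitions", arXiv:2612.06977 (2026).

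[16] F. Vorobyev, "Polarisation does not change the random $k$-SAT threshold", arXiv:2612.50366.

## Appendix A. Proof of Proposition 3.6

We keep the hypotheses of the proposition and the notation preceding Lemma 4.6. From Section 4 we use only Lemmas 4.1, 4.2(a) and 4.6, and the estimate (2).

**Lemma A.1.** *Fix $J\ge k$ and $A>0$. Let $\Psi=\Phi(\mu)$, where $\mu=\alpha nP+tQ_J$ and $0\le t\le n$, and let $\Gamma$ be an independent batch. Uniformly in $t$,*
$$\Pr\big(\Psi\text{ has no small core and }1\le V(\Psi)=V(\Psi\land\Gamma)\le n\big)=O(n^{-A}).$$

**Proof.** Choose fixed positive integers $s_0$ and $\rho$ such that $nh^{-s_0}\le n^{-A}$ and $\eta^{2^\rho}\le n^{-A-2}$. Put $R=s_0(\rho+1)$.

*Step 1: Neighbourhoods.* Given a variable $v$, put $D_0=\{v\}$. Let *level* $F_j$ consist of the clauses that meet $D_{j-1}$ and lie in no earlier level. Let $D_j$ consist of the variables of $F_j$ outside $D_0\cup\dots\cup D_{j-1}$.

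Level $j$ is *clean* if each of its clauses has exactly one variable in $D_{j-1}$, and each variable of $D_j$ lies in exactly one of its clauses. For a clause in a clean level, its variable in $D_{j-1}$ is its *parent*. Its other variables, ordered by index, are its *children*. There are at least two children, since $k\ge3$.

Let $N_v$ be the number of clauses in the first $R$ levels of $\Psi$. It is dominated by the number of clauses in $R$ generations of a branching process, in which each variable produces $\mathrm{Po}(J(\alpha+1))$ clauses and each clause produces $J-1$ variables. The latter number has all exponential moments. Thus
$$\mathbb E\,6^{N_v}=O(1). \tag{6}$$

If the first $R$ levels have rank at least $s_0$, they contain a connected subformula of rank at least $s_0$ with at most $2Rs_0$ clauses. To find it, take $s_0$ edges outside a breadth-first spanning tree, together with the tree paths from their endpoints to $v$.

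By (6) and Lemma 4.1, with probability $1-O(n^{-A})$ the first $R$ levels from every $v$ form a small formula of rank less than $s_0$. Each level that is not clean increases the rank. Hence, on this event, for each $v$ there is an $a\ge0$ such that levels $a+1,\dots,d$ are clean, where $d=a+\rho+1\le R$.

Put
$$G=F_1\cup\dots\cup F_{d-1},\qquad I=D_0\cup\dots\cup D_{d-1}.$$
Every clause of $\Psi$ meeting $I$ lies in $G\cup F_d$. A clause of $F_d$ meets $I$ only in its parent. Deleting the parent's literal leaves the *stub* of the clause.

For $w\in\{1,2\}^\rho$, let $W_0(w)=D_a$. For $1\le j\le\rho$, let $W_j(w)$ consist of the $w_j$-th children of those clauses of $F_{a+j}$ whose parents lie in $W_{j-1}(w)$. The sets $W_\rho(w)\subseteq D_{d-1}$ are determined by $v$, $a$ and $G$. They are pairwise disjoint, because a variable's chain of ancestors back to $D_a$ determines $w$.

*Step 2: Repairing a violated clause.* Suppose that the event in the lemma and the event of Step 1 both hold. Then some optimal assignment $\sigma$ of $\Psi$ satisfies $\Gamma$. Apply Step 1 to a variable $v$ of a clause violated by $\sigma$.

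Let $Y$ consist of the clauses of $F_d$ whose stubs $\sigma$ satisfies, and let $Z=F_d\setminus Y$. Let $Z_w$ consist of the clauses of $Z$ with parent in $W_\rho(w)$. Put $\Psi'=\Psi\setminus(G\cup Y\cup Z)$, and let $u<n$ be the number of clauses of $\Psi'$ violated by $\sigma$. Define
$$T=\{\tau:\ \tau\text{ violates at most }u\text{ clauses of }\Psi'\text{ and satisfies the stubs of }Y\}.$$
We claim that
$$\Gamma\text{ does not kill }T,\quad\text{and for every }w\text{ the stubs of }Z_w\text{ kill }T. \tag{7}$$

The first assertion holds because $\sigma\in T$. For the second, suppose that $\tau\in T$ satisfies the stubs of $Z_w$. Define $\tau'$ as follows.

- Outside $I$, use $\tau$.
- On $D_0\cup\dots\cup D_a$, use a solution of $F_1\cup\dots\cup F_a$. One exists, since $\Psi$ has no small core.
- For $1\le j\le\rho$, set each variable of $W_j(w)$ to satisfy its unique clause in $F_{a+j}$.
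- On the rest of $I$, use $\sigma$.

Then $\tau'$ violates at most $u$ clauses of $\Psi'$, and it satisfies $F_1\cup\dots\cup F_{a+1}$.

Consider a clause of $F_{a+j}$ with $2\le j\le\rho+1$. If its parent is in $W_{j-1}(w)$, it is satisfied through its selected child or, in the last level, through its stub. Otherwise, $\tau'$ agrees with $\sigma$ on its variables in $I$. Since $\tau$ satisfies the stubs of $Y$, it follows that $\tau'$ satisfies this clause whenever $\sigma$ does.

As $\sigma$ violates a clause of $F_1$, the assignment $\tau'$ violates fewer clauses of $\Psi$ than $\sigma$. This contradiction proves (7).

*Step 3: Counting.* Fix $v$, $a$ and $u$; there are $O(n^2)$ choices. Call a triple $(G,Y,Z)$ *admissible* if:

- $G$ is small, consists of its own first $d-1$ levels from $v$, and has levels $a+1,\dots,d-1$ clean;
- every clause of $Y$ and $Z$ meets $I$ in exactly one variable, which lies in $D_{d-1}$.

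We bound the expected number of admissible triples of disjoint subformulas of $\Psi$ that satisfy (7).

Write $\int dZ$ for $\sum_{j\ge0}\frac1{j!}\int d\mu^{\otimes j}$, taken over the clauses of $Z$, and similarly for $G$ and $Y$. The multivariate Mecke equation [11, Chapter 4] states that, for $f\ge0$,
$$\mathbb E\sum_{G,Y,Z}f\big(G,Y,Z,\Psi\setminus(G\cup Y\cup Z)\big)=\iiint\mathbb E f(G,Y,Z,\Psi)\,dZ\,dY\,dG, \tag{8}$$
where the sum runs over disjoint subformulas of $\Psi$. On the right-hand side, $T$ is determined by $\Psi$, $Y$ and $u$. In particular, it does not depend on $Z$.

Fix $\Psi$, $G$ and $Y$. Let $\mathcal S_w$ be the set of possible clauses that meet $I$ in exactly one variable, lying in $W_\rho(w)$. We check that the stub of a clause drawn from $\mu$, normalized on $\mathcal S_w$, is spread.

Condition on its parent $y$, and on whether it comes from $P$ or $Q_J$. At first, omit the requirement that it avoid $I\setminus\{y\}$. Select uniformly one of its literals other than that of $y$. Under the single-cell option, if the clause comes from $P$, select instead among its literals outside the community of $y$. This is possible because $p=0$.

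The selected literal has a fair independent sign. The law of its variable is a mixture of uniform laws, each on at least half of a cell. So the literal is false throughout a nonempty set $T'$ with probability at most $x(T')$. The omitted requirement has probability at least $1-J|I|/(h-1)\ge1/2$. Imposing it raises the bound to at most $2x(T')$, so the stub is spread.

Suppose that $\Gamma$ fails to kill $T$ with probability at least $n^{-A-2}$. The sets $\mathcal S_w$ are disjoint, so the integral over $Z$ factors into integrals over the $Z_w$ and over the remaining clauses. By Lemma 4.6, the factor for $w$ is at most
$$\sum_{j\ge0}\frac{\mu(\mathcal S_w)^j}{j!}\,3j\eta\le\eta\int3^{|Z_w|}\,dZ_w.$$
There are $2^\rho$ such factors, and $\eta^{2^\rho}\le n^{-A-2}$. Integrating over admissible $Z$, we get
$$\int\Pr\nolimits_\Gamma\big(\text{(7) holds}\big)\,dZ\le n^{-A-2}\int3^{|Z|}\,dZ.$$
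If $\Gamma$ fails to kill $T$ with probability less than $n^{-A-2}$, this inequality is immediate.

Now apply (8) in the opposite direction. The expected number of admissible triples satisfying (7) is at most
$$n^{-A-2}\;\mathbb E\sum_{(G,Y,Z)\text{ admissible}}3^{|Z|}\le n^{-A-2}\,\mathbb E\,6^{N_v}.$$
Indeed, an admissible triple lies within the first $R$ levels of $\Psi$. Each clause there is in $G$, in $Y$, in $Z$ or in none of them, with weights $1,1,3,1$. Using (6) and summing over $v$, $a$ and $u$ proves the lemma. ∎

**Proof of Proposition 3.6.** Fix $J>k$ with $nh^{-J}\le n^{-A}$, and let $r=\lceil H^{1-\gamma}\rceil$. Start from $\Psi_0=\Phi(\alpha nP)$ and add $r$ independent batches in turn, obtaining $\Psi_1,\dots,\Psi_r$. The total added intensity is
$$rLn/H\le2nH^{-\gamma/2}\le\delta n$$
for large $n$.

By Lemma 4.2(a), a core containing a clause of length $J$ has rank at least $J$. By (2), with probability $1-O(n^{-A})$ every small core of $\Psi_r$ therefore lies in $\Psi_0$.

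Apply Lemma A.1, with $A+1$ in place of $A$, to each of the $r\le n$ steps. Outside an event of probability $O(n^{-A})$, if $\Psi_0$ is UNSAT and has no small core, then every batch raises $V$ as long as $V\le n$. In that case $V(\Psi_r)>H^{1-\gamma}$.

Finally, shorten each added clause to a uniformly random subclause of length $k$. This cannot decrease $V$, and the shortened clauses have law $Q_k$. Hence $V(\Psi_r)$ is stochastically dominated by $V(\Phi(\alpha nP+\delta nQ_k))$, and the proposition follows. ∎
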